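\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{Cyclic and random coordinatewise minimization need not converge in direction for logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khare and Rajaratnam proved that cyclic coordinatewise minimization converges for $\ell_1$-penalized logistic regression whenever the penalty is positive. Without the penalty, linearly separable data admit no minimizer. The natural substitute for their theorem is then convergence of the direction of the iterates, which holds for gradient descent. We show that this substitute is false, and that reordering or randomizing the updates does not restore it. Given $T$ and $q$, we construct a separable data set with six observations and six features on which the direction returns infinitely often to small neighborhoods of three mutually orthogonal vectors. This happens (i) from the zero starting point, on an open set of data, for every order that updates each coordinate in any $T$ consecutive steps, although the steps are bounded and the loss decays geometrically; and (ii) on the constructed data set, almost surely and from every starting point, for every rule that selects each coordinate with conditional probability at least $q$. In setting (i) with a small penalty $\lambda>0$, the direction tours the three neighborhoods at least $c\log\log(1/\lambda)$ times. For the plain cyclic order on unpenalized problems without a minimizer, the direction at the ends of sweeps converges with two features and can fail to converge with three.
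\end{abstract}

\section{Introduction}

\noindent
Let $A$ be an $N\times p$ matrix whose $i$th row $a_i^T$ is the covariate vector of the $i$th observation multiplied by its label $y_i\in\{-1,1\}$. Suppose that every column of $A$ has a positive entry and a negative entry. For $\lambda\ge0$, consider the problem
\begin{equation}\label{problem}
\mbox{Minimize } Q_\lambda(\beta)=\sum_{i=1}^N\log\left(1+e^{-a_i^T\beta}\right)+\lambda\sum_{j=1}^p|\beta_j| \mbox{ over } \beta\in\mathbb R^p .
\end{equation}
The condition on the columns ensures that $Q_\lambda$ has a unique minimizer on every coordinate line, even when $\lambda=0$. Cyclic coordinatewise minimization (CCM) performs these one-dimensional minimizations in turn.

Khare and Rajaratnam \cite[Theorem 5.2]{KR} proved that the CCM iterates for (\ref{problem}) converge when $\lambda>0$. They deduce this from a general theorem, valid for every fixed cyclic order, whose assumption (A5) is that a minimizer exists. They also identify the iterates of the randomized method of \cite{RT} as a remaining challenge. For $\lambda=0$, convergence follows from Luo and Tseng \cite{LT}, again provided that a minimizer exists.

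We ask what survives without (A5). When $\lambda=0$, it fails if the data are separable, meaning that all entries of $A\beta$ are positive for some $\beta$. This is the typical situation when $N\le p$. The iterates cannot then converge to a minimizer, but the fitted classifier depends only on the direction $\beta/\|\beta\|$. Two facts make it reasonable to expect the direction to converge.
\begin{enumerate}
\item The function $Q_0$ is convex and real analytic, and every step is an exact minimization.
\item The direction converges for several closely related procedures.
\end{enumerate}
We review these results and the nearest counterexamples.

Soudry et al.\ \cite{Soudry} proved that gradient descent with a small constant step converges in direction to the Euclidean maximum margin classifier. Rosset, Zhu and Hastie \cite{RZH} proved the $\ell_1$ analogue for the minimizers of $Q_\lambda$ as $\lambda\downarrow0$. Greedy coordinate descent with suitably restricted steps also approaches the $\ell_1$ maximum margin direction \cite{Tel,GLSS}. Both $\ell_1$ statements assume that this direction is unique.

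Greedy coordinate descent with exact steps on the exponential loss is AdaBoost. Rudin, Daubechies and Schapire \cite{RDS} showed that it can converge to a direction with suboptimal margin. Wang \cite{Wang} recently showed that its weights on the observations need not approach a finite cycle. As he notes, this is compatible with convergence of averaged quantities such as the normalized classifier.

Divergence of the direction is known for gradient descent with a specially constructed loss \cite{JDST}, and with the exponential loss and a large constant step \cite{WBL}. The latter paper shows that the logistic loss remains well behaved for such steps. Bolte and Pauwels \cite{BP} constructed a smooth coercive convex function on which CCM does not converge. Their function is built by interpolating prescribed level sets, and is not of the form (\ref{problem}).

In this paper we show that the direction can fail to converge for the logistic loss itself. A single $6\times6$ matrix defeats all essentially cyclic orders of a given period, started at zero. It also defeats all randomized rules whose selection probabilities have a given positive lower bound, started anywhere. The rules may be adaptive. We know of no earlier example of this kind. The motion we obtain resembles the attracting cycle of three competing species found by May and Leonard \cite{ML}, whose time averages diverge in the same way as Shapley's example for fictitious play \cite{Shapley,GH}. That mechanism is classical. Our contribution is to produce it by exact minimization of a logistic likelihood, uniformly over the order of the updates.

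Section \ref{sec:summary} gives the algorithm, the matrix and the main theorems. Sections \ref{sec:cyclic} and \ref{sec:random} treat essentially cyclic and random orders respectively. Section \ref{sec:app} draws consequences for prediction and for small positive penalties. Two proofs are deferred to the appendix.

\section{Summary of main results}\label{sec:summary}

\noindent
Our index $t$ counts single coordinate updates, which we call steps. Let $e_j$ denote the $j$th unit vector and $\|\cdot\|$ the Euclidean norm.

\medskip\noindent
{\bf Algorithm 1} (Coordinatewise minimization of $Q_\lambda$). Start at $\beta^0$. For $t=1,2,\ldots$:
\begin{enumerate}
\item Select a coordinate $j_t$.
\item Set $s_t=\arg\min_{s\in\mathbb R}Q_\lambda(\beta^{t-1}+se_{j_t})$ and $\beta^t=\beta^{t-1}+s_te_{j_t}$.
\end{enumerate}

\noindent
Take $N=p=6$, and fix an integer $T\ge6$ and numbers $q\in(0,1/6]$ and $\epsilon\in(0,1/4]$. We consider two conditions on the order.
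\begin{itemize}
\item (O1) Every coordinate is selected in any $T$ consecutive steps.
\item (O2) For all $t$ and $j$, we have $P(j_t=j\mid\mathcal F_{t-1})\ge q$, where $\mathcal F_{t-1}$ is the history before step $t$.
\end{itemize}
With $T=11$, condition (O1) covers every order in which each sweep is a permutation, whether fixed, random or chosen adaptively. Condition (O2) covers uniform sampling, as well as greedy selection or importance sampling mixed with uniform sampling.

We now define the data. Put
\begin{equation}\label{params}
R=25/\epsilon,\qquad L=8BR,\qquad K=2L^{11},\qquad \eta=\frac1{400K},\qquad \Gamma=3\log L,
\end{equation}
where $B\ge2T$ is an even integer so large that
\begin{equation}\label{Bchoice}
3(1-q^2)^{B/2}\le\eta/2 .
\end{equation}
This is possible because $K$ is a polynomial in $B$. Let $\delta>0$ be sufficiently small in terms of $B$ and $R$, and set
$$
A^0=\delta\begin{pmatrix}
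L^{10}+2&L^{10}&L^{11}+1&L^{11}&L^9+1&L^9\\
2&1&L+2&L&L^2+1&L^2\\
L^2+1&L^2&2&1&L+2&L\\
-1/\delta&-1/\delta&0&0&0&0\\
0&0&-1/\delta&-1/\delta&0&0\\
0&0&0&0&-1/\delta&-1/\delta
\end{pmatrix}.
$$
Let $\mathcal U$ be the open set of matrices whose entries differ from those of $A^0$ by less than $\delta^3$.

Label the columns $0+,0-,1+,1-,2+,2-$, and call $\{g+,g-\}$ the \emph{pair} $g$. The indices $g,k,l$ are taken modulo $3$. The vectors
$$
v_g=(e_{g+}-e_{g-})/\sqrt2,\qquad g=0,1,2,
$$
are orthonormal. We say that the iterates \emph{circulate} if, for each $g$, there is a sequence of times along which $\|\beta^t\|\to\infty$ and $\beta^t/\|\beta^t\|$ is within $\epsilon$ of $v_g$. This rules out convergence in direction.

\begin{thm}\label{thm:cyclic}
Let $A\in\mathcal U$, $\lambda=0$ and $\beta^0=0$. For every order satisfying (O1), the following hold.
\begin{enumerate}[(a)]
\item The steps are bounded, $Q_0(\beta^t)\to0$ geometrically, and $\|\beta^t\|/t$ is eventually bounded away from $0$ and $\infty$. In particular, the data are separable.
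\item The iterates circulate.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:random}
Let $A\in\mathcal U$ have a zero wherever $A^0$ does, let $\lambda=0$, and let $\beta^0$ be arbitrary. For every order satisfying (O2), the path length $\sum_{\tau\le t}|s_\tau|$ is $O(t)$, and the iterates circulate with probability one.
\end{thm}

\noindent
The proofs run as follows. Alternating between the two coordinates of pair $g$ moves the iterate along $v_g$. This raises the margins of the first three observations, and raises that of observation $g$ twice as fast as the other two. The speed of the motion depends on which of the three margins is smallest. If it is margin $k$, then pair $k-1$ is fast, pair $k$ is moderate and pair $k+1$ is slow. These speeds differ by factors of order $L$, which the order of the updates cannot offset. Margin $k+1$ therefore becomes the smallest in its turn, by which time the motion along $v_{k-1}$ has swamped all earlier motion. The pattern then repeats with the indices shifted.

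For the plain cyclic order, with no requirement of bounded steps, we can locate the dimension at which failure begins.

\begin{thm}\label{thm:dim}
Let $\lambda=0$, and let the order be $1,\ldots,p,1,\ldots,p,\ldots$.
\begin{enumerate}[(a)]
\item If $p=2$ and $Q_0$ has no minimizer, then $\beta^{2r}/\|\beta^{2r}\|$ converges as $r\to\infty$, for every $N$ and every $\beta^0$.
\item There are separable data with $N=p=3$ for which, from $\beta^0=0$, the direction of $\beta^{3r}$ is within $1/50$ of $e_3$ for all odd $r$ and within $1/50$ of $e_2$ for all even $r\ge2$.
\end{enumerate}
\end{thm}

\noindent
Theorem \ref{thm:dim} is proved in the appendix. The steps in part (b) are unbounded, and we do not determine the least dimension in which failure occurs with bounded steps. Note also that $A^0$ depends on $T$ and $q$, and that we make no claim about the purely greedy rule.

\section{Analysis of coordinatewise minimization with essentially cyclic orders}\label{sec:cyclic}

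\noindent
This section proves Theorem \ref{thm:cyclic}. The lemmas allow general starting points and orders, so that they can be reused in Section \ref{sec:random}. Throughout, $A\in\mathcal U$. The constants $C$ and those in $O(\cdot)$ depend only on $B$ and $R$, and $o(1)$ denotes a quantity that tends to zero with $\delta$ for fixed $B$ and $R$.

Label the first three rows $0,1,2$ and the last three $\bar0,\bar1,\bar2$. Write $m_l(t)$ and $\bar m_g(t)$ for the corresponding entries of $A\beta^t$. In rows $l=0,1,2$,
\begin{equation}\label{entries}
A^0_{l,g-}=\delta\kappa_{gl},\qquad A^0_{l,g+}=\delta\left(\kappa_{gl}+1+1_{\{l=g\}}\right).
\end{equation}
Here $\kappa_{gl}$ equals $\mu_l$, $L\mu_l$ or $L^2\mu_l$ according as $l=g+1$, $g$ or $g-1$, with $\mu_0=L^9$ and $\mu_1=\mu_2=1$. In these rows the entries of $A^0$ lie in $[\delta,K\delta]$ and those of $A$ lie in $[\delta/2,K\delta]$.

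Let $w(m)=1/(1+e^m)$. The function $\log w$ is decreasing and $1$-Lipschitz, and
\begin{equation}\label{wbound}
e^{-m}/4\le w(m)\le e^{-m}\qquad\mbox{for } m\ge-1 .
\end{equation}
At any given time, put
$$
w_l=w(m_l),\qquad W=\sum_{l=0}^2w_l,\qquad F_j=\sum_{l=0}^2A^0_{lj}w_l,\qquad \nu_j=-\log F_j .
$$
Since $\delta W\le F_j\le K\delta W$, and step $t$ changes each $m_l$ by at most $K\delta|s_t|$, we have
\begin{equation}\label{nu}
|\nu_j+\log W|\le\log(1/\delta),\qquad |\nu_j(t)-\nu_j(t-1)|\le K\delta|s_t| .
\end{equation}
The speed of pair $g$ will be governed by
$$
h_g=\nu_{g-}-\nu_{g+}=\log\left(1+\frac{W+w_g}{\sum_l\kappa_{gl}w_l}\right).
$$
Let $\psi_g=W/\sum_l\kappa_{gl}w_l$, which lies in $[1/K,1]$. As $x/2\le\log(1+x)\le x$ on $[0,2]$,
\begin{equation}\label{h}
\frac1{2K}\le\frac{\psi_g}2\le h_g\le2\psi_g\le2 .
\end{equation}

Exact minimization enters the analysis only through the relation
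\begin{equation}\label{balance}
\bar m_g(t)=\nu_{j_t}(t)+O(\delta),\qquad\mbox{where $g$ is the pair containing $j_t$.}
\end{equation}

\begin{lemma}\label{lem:balance}
\begin{enumerate}[(a)]
\item If $\lambda=0$ and $A$ has a zero wherever $A^0$ does, then (\ref{balance}) holds at every step, for every order and every $\beta^0$.
\item Suppose that $\beta^0=0$ and (O1) holds. Then (\ref{balance}) holds at every step $t\le\log(\delta^3/\lambda)$, this bound being infinite if $\lambda=0$. At these steps we also have $|s_t|\le3\log(1/\delta)$ and $\max_gw(\bar m_g(t-1))\le W(t-1)$.
\end{enumerate}
\end{lemma}

\noindent
{\it Proof} (a) Let $j=j_t$. The partial derivative of $Q_0$ in coordinate $j$ vanishes at $\beta^t$, so $|A_{\bar gj}|\,w(\bar m_g)=\sum_lA_{lj}w_l$. Hence $w(\bar m_g)=F_j(1+O(\delta^2))$. Since $F_j\le3K\delta$ and $m=-\log w(m)+\log(1-w(m))$, this gives (\ref{balance}). Part (b) is proved in the appendix. \hfill$\Box$

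\medskip\noindent
Call a step a \emph{$g$-switch} if it updates $g+$ and the preceding step in pair $g$ updated $g-$. Let $Y_g(t)$ be the sum of $h_g(\tau)$ over the $g$-switches $\tau\le t$. Put
$$
V(a,b)=\sum_{a<\tau\le b}|s_\tau|,\qquad \Lambda(t)=\max_g|\bar m_g(t)+\log W(t)|,\qquad \sigma=\log(1/\delta)+\Lambda(0).
$$
The next lemma describes the motion for an arbitrary order.

\begin{lemma}\label{lem:track}
If (\ref{balance}) holds at steps $1,\ldots,t$, then $V(0,t)\le C(\sigma+t)$, and
\begin{eqnarray}
\beta^t_{g\pm}-\beta^0_{g\pm}&=&\pm Y_g(t)+O(\sigma+\delta t),\label{trackbeta}\\
m_l(t)-m_l(0)&=&\delta\Big(Y_l(t)+\sum_gY_g(t)\Big)+O\big(\delta(\sigma+\delta t)\big).\label{trackm}
\end{eqnarray}
\end{lemma}

\noindent
{\it Proof} Let step $\tau\le t$ belong to pair $g$. Let $\tau'$ be the preceding step in that pair, with $\tau'=0$ if there is none. The form of row $\bar g$ gives
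$$
s_\tau=\bar m_g(\tau')-\bar m_g(\tau)+O(\delta^3V(\tau',\tau)).
$$
If $\tau'>0$, then (\ref{balance}) and (\ref{nu}) yield
\begin{equation}\label{step}
s_\tau=\nu_{j_{\tau'}}(\tau)-\nu_{j_\tau}(\tau)+O(\delta+\delta V(\tau',\tau)).
\end{equation}
The main term is $h_g(\tau)$ at a $g$-switch, $-h_g(\tau)$ when $g-$ follows $g+$, and zero when the coordinate is repeated. If $\tau'=0$, we use $|\bar m_g(0)-\nu_j(0)|\le\sigma$ instead, and obtain $s_\tau=O(\sigma+\delta V(0,\tau))$.

For each pair, the intervals $(\tau',\tau]$ are disjoint. Adding absolute values over all steps therefore gives $V(0,t)\le C(\sigma+t)+C\delta V(0,t)$, and the first claim follows for small $\delta$. Adding over the updates of $g+$ gives (\ref{trackbeta}) with the plus sign.

Put $\xi=\beta^t-\beta^0$. If pair $g$ has not been updated, then $\xi_{g\pm}=0$. Otherwise, let $\tau\le t$ be its last update. By (\ref{balance}) and (\ref{nu}),
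$$
\xi_{g+}+\xi_{g-}=\bar m_g(0)-\bar m_g(\tau)+O(\delta^3V(0,t))=O(\sigma+\delta t).
$$
This gives (\ref{trackbeta}) with the minus sign. Finally, by (\ref{entries}),
$$
m_l(t)-m_l(0)=\delta\sum_g\left[(1+1_{\{l=g\}})\xi_{g+}+\kappa_{gl}(\xi_{g+}+\xi_{g-})\right]+O(\delta^3V(0,t)),
$$
which gives (\ref{trackm}). \hfill$\Box$

\medskip\noindent
Divide time into blocks, block $r$ consisting of steps $(r-1)B+1,\ldots,rB$. A block is \emph{good} if, for every $g$, it contains an update of $g-$ and a later update of $g+$. A good block contains a $g$-switch for every $g$. Let $b_r$ be the number of blocks among the first $r$ that are not good. Under (O1) we have $b_r=0$, because $B\ge2T$.

Let $\theta_g(i)$ be the number of $g$-switches in block $i$, replaced by $1$ if there are none. Define
$$
x_g(r)=\delta\sum_{i=1}^r\theta_g(i)\,h_g((i-1)B),\qquad x_*(r)=\min_gx_g(r).
$$
Write $\Delta x_g(r)=x_g(r+1)-x_g(r)$. Since $1\le\theta_g\le B$, it follows from (\ref{h}) that
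\begin{equation}\label{incr}
\frac\delta{2K}\le\Delta x_g(r)\le2B\delta\le1 .
\end{equation}
We call a point \emph{regular} if $\min_lm_l\ge0$ and $\Lambda\le3\log(1/\delta)$ there. The origin is regular. We call a run of the algorithm \emph{admissible} if $\beta^0$ is regular, (\ref{balance}) holds at every step, and $b_r\le1+\eta r$ for all $r$.

\begin{lemma}\label{lem:block}
If (\ref{balance}) holds up to step $rB$, then each of the differences
$$
\delta(\beta^{rB}_{g\pm}-\beta^0_{g\pm})\mp x_g(r),\qquad m_l(rB)-m_l(0)-x_l(r)-\sum_gx_g(r)
$$
is at most $8\delta b_r+C\delta\sigma+x_*(r)/20$ in absolute value. For an admissible run, each is at most $(1+x_*(r))/10$.
\end{lemma}

\noindent
{\it Proof} By (\ref{nu}), the value of $h_g$ at any step of block $i$ differs from $h_g((i-1)B)$ by at most $2K\delta V((i-1)B,iB)$. A block without a $g$-switch contributes at most $2\delta$ to $x_g$. Hence
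$$
|\delta Y_g(rB)-x_g(r)|\le2BK\delta^2V(0,rB)+2\delta b_r .
$$
By Lemma \ref{lem:track}, the differences are at most $8\delta b_r+C\delta\sigma+C\delta^2r$. Since $x_*(r)\ge\delta r/(2K)$, the last term is at most $x_*(r)/20$ for small $\delta$. For an admissible run, we also have $8\delta\eta r\le x_*(r)/25$ and $8\delta+C\delta\sigma=o(1)$. \hfill$\Box$

\medskip\noindent
For an admissible run, put
$$
d_l=m_l(0)-\min_km_k(0),\qquad u_l(r)=4\Gamma+d_l+x_l(r).
$$
The increments of $u_l$ are those of $x_l$. The next lemma shows that when one of the first three observations is fitted much better than another, the speeds of two of the pairs are separated by a factor of at least $R$.

\begin{lemma}\label{lem:rule}
For an admissible run,
\begin{equation}\label{rule}
\Delta u_{l+1}(r)\ge R\,\Delta u_{l+2}(r)
\end{equation}
holds in each of the following cases.
\begin{enumerate}[(a)]
\item $u_l(r)\ge2u_k(r)$ for some $k\ne l$.
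\item $\beta^0=0$, $x_0(r)\le\Gamma$ and $l\in\{1,2\}$.
\end{enumerate}
\end{lemma}

\noindent
{\it Proof} We work at time $rB$, and put $\omega_l=\mu_lw_l$. By Lemma \ref{lem:block}, we have $\min_lm_l\ge-1$, and $m_l-m_k$ is within $(1+x_*)/5$ of $u_l-u_k$. Using (\ref{wbound}) and $\log(4L^2)+1/5\le\Gamma$, we get
$$
\log\frac{L^2\omega_l}{\omega_k}\le\Gamma+\log\frac{\mu_l}{\mu_k}+u_k-u_l+\frac{x_k}5 .
$$
Recall that $\log\mu_0=3\Gamma$. In case (a), the right side is at most $4\Gamma+x_k-u_k\le0$. In case (b), take $k=0$; the right side is then at most $-2\Gamma+6x_0/5<0$. In both cases, $L^2\omega_l\le\max(\omega_{l+1},\omega_{l+2})$. Consequently,
\begin{eqnarray*}
W/\psi_{l+1}&=&\omega_{l+2}+L\omega_{l+1}+L^2\omega_l\ \le\ 2(\omega_{l+2}+L\omega_{l+1}),\\
W/\psi_{l+2}&=&\omega_l+L\omega_{l+2}+L^2\omega_{l+1}\ \ge\ L(\omega_{l+2}+L\omega_{l+1}).
\end{eqnarray*}
Thus $\psi_{l+1}\ge(L/2)\psi_{l+2}$, and (\ref{h}) gives $h_{l+1}\ge(L/8)h_{l+2}$. Since $1\le\theta_g\le B$ and $L=8BR$, the result follows. \hfill$\Box$

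\medskip\noindent
We now follow the vector $u$ through two kinds of states:
\begin{eqnarray*}
\mbox{I}(k):&&\min(u_{k-1},u_{k+1})\ge4u_k,\\
\mbox{II}(k):&&u_{k-1}\ge(R/5)\max(u_k,u_{k+1}).
\end{eqnarray*}

\begin{lemma}\label{lem:phase}
Consider an admissible run.
\begin{enumerate}[(a)]
\item If {\rm I}$(k)$ holds at $r$, then {\rm II}$(k)$ holds at some $r'>r$.
\item If {\rm II}$(k)$ holds at $r$, then {\rm I}$(k+1)$ holds at some $r'\ge r$.
\end{enumerate}
In both cases, $r'\le r+2Ku_{k+1}(r)/\delta$.
\end{lemma}

\noindent
{\it Proof} Recall that $R\ge100$, that $u_l\ge4\Gamma\ge2$, and that the increments are at most $1$. In each case we show that
\begin{equation}\label{double}
u_{k+1}(i)\le2u_{k+1}(r)\qquad\mbox{for all finite $i$ with } r\le i\le r' .
\end{equation}
By (\ref{incr}), this proves that $r'$ is finite and satisfies the stated bound.

(a) Let $r'$ be the first index after $r$ at which $u_k\ge u_{k+1}/2$. For $r\le i<r'$, Lemma \ref{lem:rule} with $l=k+1$ gives $\Delta u_{k-1}\ge R\Delta u_k$. The inequality $u_{k-1}\ge4u_k$ therefore persists, and Lemma \ref{lem:rule} with $l=k-1$ gives $\Delta u_k\ge R\Delta u_{k+1}$. For $r\le i\le r'$, we thus have
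$$
u_{k+1}(i)\le u_{k+1}(r)+u_k(i)/R,\qquad u_k(i)\le u_{k+1}(i)/2+1\le u_{k+1}(i).
$$
These inequalities imply (\ref{double}). Moreover, $u_k(r')\ge u_{k+1}(r)/2\ge2u_k(r)$, so
$$
u_{k-1}(r')\ge R\,(u_k(r')-u_k(r))\ge\frac R2u_k(r')\ge\frac R4u_{k+1}(r').
$$
Hence II$(k)$ holds at $r'$.

(b) Let $r'$ be the first index from $r$ on at which $u_k\ge4u_{k+1}$. We prove (\ref{double}) by induction. Let $r<i\le r'$, and suppose it holds at $r,\ldots,i-1$. At these indices,
\begin{equation}\label{ahead}
u_{k-1}\ge(R/5)u_{k+1}(r)\ge4u_{k+1},
\end{equation}
so Lemma \ref{lem:rule} gives $\Delta u_k\ge R\Delta u_{k+1}$. Also, $u_k(i)\le4u_{k+1}(i-1)+1\le5u_{k+1}(i)$. Therefore $u_{k+1}(i)\le u_{k+1}(r)+5u_{k+1}(i)/R$, which completes the induction. It follows that (\ref{ahead}) also holds at $r'$. Together with the definition of $r'$, this is I$(k+1)$. \hfill$\Box$

\medskip\noindent
It remains to enter this cycle of states and to read off the direction. The \emph{spread} of a point is the value of $\max_lm_l-\min_lm_l$ there.

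\begin{lemma}\label{lem:circ}
Consider an admissible run.
\begin{enumerate}[(a)]
\item If $\beta^0$ has spread at least $4\Gamma R$, then the iterates circulate.
\item If $\beta^0=0$, then the iterates circulate. More precisely, there are indices $r_1<r_2<\cdots$, with $r_i\le C^i/\delta$, such that the directions of $\beta^{r_iB}$ are within $\epsilon$ of $v_2,v_0,v_1,v_2,\ldots$ in turn.
\end{enumerate}
\end{lemma}

\noindent
{\it Proof} In case (a), the smallest $u_l(0)$ equals $4\Gamma$ and the largest exceeds $4\Gamma R$. If the middle one is at least $16\Gamma$, a state of kind I holds at $r=0$. Otherwise a state of kind II holds.

In case (b), let $r_1$ be the first index at which $x_0\ge\Gamma$. By (\ref{incr}), $r_1\le C/\delta$. Lemma \ref{lem:rule}(b) gives $x_2\ge Rx_0$ and $x_1\le x_0$ at $r_1$. As $\max(u_0,u_1)\le5x_0$ there, II$(0)$ holds.

By Lemma \ref{lem:phase}, in both cases the three states of kind II then occur in cyclic succession forever. In case (b) we have $u_l(r)\le4\Gamma+2B\delta r$, so every transition satisfies $r'\le C(r+1/\delta)$. This gives the bound on the successive indices $r_i$ of these states.

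Suppose that II$(k)$ holds at $r$, and put $U=u_{k-1}(r)$. By Lemma \ref{lem:block}, every coordinate of $\delta\beta^{rB}-\sqrt2\,Uv_{k-1}$ has absolute value at most
$$
1.1\max(u_k,u_{k+1})+d_{k-1}+\delta\|\beta^0\|\le5.5\,U/R+d_{k-1}+\delta\|\beta^0\| .
$$
This is at most $6U/R$ for all $r$ in case (b), and for all large $r$ in case (a), since $U\to\infty$. For nonzero vectors $a$ and $b$, the distance between their directions is at most $2\|a-b\|/\|b\|$. The direction of $\beta^{rB}$ is therefore within $12\sqrt3/R<\epsilon$ of $v_{k-1}$. The same estimate shows that $\|\beta^{rB}\|\to\infty$ along these indices. \hfill$\Box$

\medskip\noindent
{\it Proof of Theorem \ref{thm:cyclic}} By Lemma \ref{lem:balance}(b), the run is admissible and its steps are bounded. Part (b) of the theorem follows from Lemma \ref{lem:circ}(b). By Lemma \ref{lem:block}, $m_l(rB)\ge3\delta r/(2K)-1$. As the steps are bounded, $W(t)\to0$ geometrically, and Lemma \ref{lem:balance}(b) gives the same for each $w(\bar m_g(t))$. All six entries of $A\beta^t$ therefore grow at least linearly, which proves part (a). \hfill$\Box$

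\begin{remark}
The failure in Theorem \ref{thm:cyclic} persists on open sets with $N=6<p\le T$. Let each column of $A$ be within $\delta^3$, entrywise, of some column of $A^0$, with all six columns represented. The proofs apply unchanged when $\beta_{g\pm}$ is read as the sum of the coefficients of the columns of that type. The vector of these sums circulates and has norm of order $t$, while $\|\beta^t\|=O(t)$. Hence $\beta^t$ cannot converge in direction.
\end{remark}

\section{Analysis of coordinatewise minimization with random orders}\label{sec:random}

\noindent
We now assume the hypotheses of Theorem \ref{thm:random}. By Lemma \ref{lem:balance}(a), relation (\ref{balance}) holds at every step. The lemmas of Section \ref{sec:cyclic} may therefore be applied with any time taken as the new time zero. We show that the algorithm has infinitely many opportunities to begin an admissible run with large spread.

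\begin{lemma}\label{lem:bad}
Count blocks from any fixed time $t$. Conditionally on $\mathcal F_t$, the probability that $b_r\le1+\eta r$ for all $r$ is at least $1/2$. Moreover, $\sup_r(b_r-\eta r)<\infty$ almost surely.
\end{lemma}

\noindent
{\it Proof} Split a block into $B/2$ groups of two consecutive steps. Given the past, each group equals $(g-,g+)$ with probability at least $q^2$. By (\ref{Bchoice}), the block fails to be good with conditional probability at most $\eta/2$. Hence $M_r=2^{b_r}(1+\eta/2)^{-r}$ is a nonnegative supermartingale with $M_0=1$. By the maximal inequality, $\sup_rM_r$ is almost surely finite, and is at most $2$ with conditional probability at least $1/2$. Both claims follow from $\log_2(1+\eta/2)\le\eta$. \hfill$\Box$

\medskip\noindent
Call a time $t$ \emph{fresh} if $\min_lm_l(t)\ge0$ and $\Lambda(t)\le2\log(1/\delta)$.

\begin{lemma}\label{lem:fresh}
Almost surely, infinitely many times are fresh.
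\end{lemma}

\noindent
{\it Proof} Count blocks from time zero. Lemmas \ref{lem:block} and \ref{lem:bad} show that $m_l(rB)\to\infty$ for each $l$. By Lemma \ref{lem:track}, $V(0,rB)\le C_1(\sigma+rB)$, with $C_1$ depending only on $B$ and $R$. For large $r$, at most half of the first $r$ blocks have path length greater than $3C_1B$, and at most a quarter are not good. So infinitely many blocks are good and have path length at most $3C_1B$. Every pair is updated during such a block. At its end, (\ref{balance}) and (\ref{nu}) give $\Lambda\le\log(1/\delta)+O(\delta)$. \hfill$\Box$

\begin{lemma}\label{lem:kick}
Let $J=\lceil20K\Gamma R/\delta\rceil$. Suppose that $t$ is fresh, that $\beta^t$ has spread less than $4\Gamma R$, and that the next $2J$ coordinates are $0-,0+,\ldots,0-,0+$. Then $\beta^{t+2J}$ is regular and has spread at least $4\Gamma R$.
\end{lemma}

\noindent
{\it Proof} Apply Lemma \ref{lem:track} from time $t$. Here $\sigma\le3\log(1/\delta)$ and $\delta J=O(1)$, so the error in (\ref{trackm}) is $o(1)$. We have $Y_1=Y_2=0$, and (\ref{h}) gives $10\Gamma R\le\delta Y_0\le C$. Thus $m_0$ increases by $2\delta Y_0+o(1)$, while $m_1$ and $m_2$ increase by $\delta Y_0+o(1)$. In particular, all three remain nonnegative, and $m_0-m_1$ ends above $4\Gamma R$.

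Meanwhile $\log W$ changes by $O(1)$, the margins $\bar m_1$ and $\bar m_2$ do not change, and $\bar m_0$ satisfies (\ref{balance}) at the last step. Hence $\Lambda(t+2J)\le2\log(1/\delta)+O(1)\le3\log(1/\delta)$. \hfill$\Box$

\medskip\noindent
{\it Proof of Theorem \ref{thm:random}} The bound on the path length is part of Lemma \ref{lem:track}. Let $G$ be the event that the iterates circulate, and suppose that $t$ is fresh. By Lemma \ref{lem:kick}, with conditional probability at least $q^{2J}$, one of $\beta^t$ and $\beta^{t+2J}$ is regular and has spread at least $4\Gamma R$. By Lemma \ref{lem:bad}, the run from that point is admissible with conditional probability at least $1/2$, and then $G$ occurs by Lemma \ref{lem:circ}(a). Thus
$$
P(G\mid\mathcal F_t)\ge q^{2J}/2\qquad\mbox{on the event that $t$ is fresh.}
$$
By L\'evy's zero-one law, $P(G\mid\mathcal F_t)$ converges almost surely to the indicator of $G$. By Lemma \ref{lem:fresh}, the limit is almost surely positive. Hence $P(G)=1$. \hfill$\Box$

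\section{Applications}\label{sec:app}

\subsection{Instability of the fitted probabilities}

\noindent
At a new covariate vector $z$, the iterate $\beta^t$ assigns probability $\pi_t(z)=1/(1+e^{-z^T\beta^t})$ to the label $1$. For most $z$, these probabilities swing between the two extremes forever.

\begin{thm}\label{thm:pred}
In the setting of Theorem \ref{thm:cyclic}, and almost surely in that of Theorem \ref{thm:random}, we have
$$
\liminf_{t\to\infty}\pi_t(z)=0,\qquad\limsup_{t\to\infty}\pi_t(z)=1
$$
for all $z$ in a subset of $\mathbb R^6$ with standard Gaussian measure at least $3/4-6\epsilon$.
\end{thm}

\noindent
{\it Proof} Since the iterates circulate, it suffices that $z^Tv_k>\epsilon\|z\|$ and $z^Tv_l<-\epsilon\|z\|$ for some $k$ and $l$. For Gaussian $z$, the three variables $z^Tv_g$ are independent and symmetric, so both signs occur with probability $3/4$. The variable $z^Tv_g/\|z\|$ has density $\frac8{3\pi}(1-x^2)^{3/2}\le1$ on $[-1,1]$. Each event $|z^Tv_g|\le\epsilon\|z\|$ therefore has probability at most $2\epsilon$. \hfill$\Box$

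\subsection{A lower bound for $\ell_1$-penalized logistic regression}

\noindent
For every $\lambda>0$, the CCM iterates converge by \cite[Theorem 5.2]{KR}. We show that, on one fixed data set, the number of large oscillations of their direction has no bound independent of $\lambda$. A \emph{tour} consists of three increasing times at which the direction is within $\epsilon$ of $v_2$, $v_0$ and $v_1$ respectively.

\begin{thm}\label{thm:lambda}
There are $c>0$ and $\lambda_0>0$, depending only on $B$, $R$ and $\delta$, with the following property. If $A\in\mathcal U$, $\beta^0=0$, $0<\lambda<\lambda_0$ and the order satisfies (O1), then the iterates for $Q_\lambda$ make at least $c\log\log(1/\lambda)$ successive tours.
\end{thm}

\noindent
{\it Proof} By Lemma \ref{lem:balance}(b), relation (\ref{balance}) holds up to time $\log(\delta^3/\lambda)$. The estimates at index $r$ in Lemmas \ref{lem:block}--\ref{lem:circ} use (\ref{balance}) only up to time $rB$. The conclusion of Lemma \ref{lem:circ}(b) therefore holds for all $i$ with $BC^i/\delta\le\log(\delta^3/\lambda)$. For small $\lambda$, the number of such $i$ is at least a constant multiple of $\log\log(1/\lambda)$, and every three of them give a tour. \hfill$\Box$

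\section*{Appendix}

\noindent
{\it Proof of Lemma \ref{lem:balance}(b)} Put $S=3\log(1/\delta)$. Let $t\le\log(\delta^3/\lambda)$, and suppose inductively that the claims hold at all earlier steps. Write $W=W(t-1)$. Each earlier step changes the logarithm of $\sum_lw_l$ by at most $K\delta S=o(1)$. Hence $W\ge e^{-t}$ and $\lambda\le\delta^3W$. A step outside pair $g$ changes $\bar m_g$ by at most $\delta^3S$.

If pair $g$ has already been updated, its last update was among the last $T$ steps. Then (\ref{balance}) gives $e^{-\bar m_g}=F_j(1+o(1))$ at time $t-1$, for some $j$. If it has not been updated, then $t\le T$, $\bar m_g=o(1)$ and $W=3/2+o(1)$. In either case,
$$
\delta W/2\le e^{-\bar m_g(t-1)}\le W .
$$
In particular, $w(\bar m_g(t-1))\le W$ for every $g$.

Let $j=j_t$ belong to pair $g$, and define the decreasing function
$$
\varphi(s)=\sum_iA_{ij}\,w\left(a_i^T\beta^{t-1}+sA_{ij}\right),
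$$
where the sum is over all six rows. Optimality of $s_t$ gives $|\varphi(s_t)|\le\lambda$. For $|s|\le S$, the weight in each row other than $\bar g$ is within a factor of two of its value at $s=0$. Rows $0,1,2$ together therefore contribute between $\delta W/4$ and $2K\delta W$. The two rows $\bar k\ne\bar g$ contribute at most $4\delta^3W$ in absolute value.

Row $\bar g$ contributes a negative amount. At $s=-S$, its absolute value is at most $2\delta^3W$, since $w(m)\le e^{-m}$. At $s=S$, it is at least $W/7$, since $w(m)\ge\frac12\min(1,e^{-m})$ and $W\le3$. For small $\delta$, it follows that $\varphi(-S)>\lambda$ and $\varphi(S)<-\lambda$. Hence $|s_t|<S$. The inequality $|\varphi(s_t)|\le\lambda$ now gives
$$
w(\bar m_g(t))=F_j(t)+O(\delta^3W)=F_j(t)(1+O(\delta^2)),
$$
and (\ref{balance}) follows as in part (a). \hfill$\Box$

\bigskip\noindent
{\it Proof of Theorem \ref{thm:dim}} (a) The map performing one sweep is continuous, by the implicit function theorem. If $\beta^{2r}$ had a limit point, a sweep from that point would not decrease $Q_0$. By uniqueness of the coordinatewise minimizers, the gradient would vanish there, contrary to the hypothesis. Hence $\|\beta^{2r}\|\to\infty$.

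The entries of $A\beta^{2r}$ are bounded below, so every limit direction $v$ satisfies $Av\ge0$. The condition on the second column forces $v_1\ne0$. Suppose two limit directions $v,v'$ had $v_1>0>v_1'$. Some positive combination of them has first coordinate zero, and must then vanish. This gives $Av=0$, so the minimizer of $Q_0$ on the second axis is a global minimizer, a contradiction. Thus $\beta^{2r}_1$ tends to $+\infty$ or to $-\infty$.

Now $\beta^{2r}_2=f(\beta^{2r}_1)$, where $f(x)$ is the unique solution $y$ of $\sum_iA_{i2}w(A_{i1}x+A_{i2}y)=0$. The function $f(x)/x$ is definable in the real exponential field. That structure is o-minimal \cite{Wilkie}, so each definable function of one variable is monotone near $+\infty$ and near $-\infty$ \cite[Chapter 3]{vdD}. Hence $\beta^{2r}_2/\beta^{2r}_1$ has a limit in $[-\infty,\infty]$, and the direction converges.

\medskip\noindent
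(b) Let $H=10^4$ and
$$
A=\begin{pmatrix}-1&H&2\\2&-1&H\\H&2&-1\end{pmatrix}.
$$
The vector $(1,1,1)^T$ separates the data. With indices modulo $3$, column $j$ has entries $-1,2,H$ in rows $j,j+1,j+2$. Write $m=A\beta$. Since $Q_0\le3\log2$ along the iterates, we have $e^{-m_i}\le7$, and so $e^{-m_i}/8\le w(m_i)\le e^{-m_i}$. After coordinate $j$ is updated, $w(m_j)=2w(m_{j+1})+Hw(m_{j+2})$. As $\log(8(H+2))<12$, the quantity
$$
D_j=\min(m_{j+1},m_{j+2})-m_j
$$
then satisfies $|D_j|\le12$. Note that $D_j$ is strictly increasing in $\beta_j$.

We claim that after each odd step $t$, with $j=j_t$,
$$
|m_{j+1}-m_j|\le12,\qquad\gamma_t:=m_{j+2}-m_j\ge2500 .
$$
For $t=1$, the inequality $w(-1/4)<2w(1/2)$ gives $s_1>1/4$. Then $D_1=3s_1\le12$ and $\gamma_1=(H+1)s_1\ge2500$.

Suppose the claim holds at $t$. A step $s$ in coordinate $j+1$ with $|s|\le24/(H+1)$ gives $D_{j+1}=m_j-m_{j+1}+(H+1)s$, where the margins are those at time $t$. Hence $|s_{t+1}|\le24/(H+1)$. At time $t+1$, we therefore have $|m_j-m_{j+1}|\le12$, and $\gamma'=m_{j+2}-m_j$ is within $25$ of $\gamma_t$.

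A step $s\ge1$ in coordinate $j+2$ now gives $D_{j+2}=3s-\gamma'$, the minimum being attained in row $j$. It follows that $|3s_{t+2}-\gamma_t|\le37$, so $\gamma_t/4\le s_{t+2}\le\gamma_t/2$. Also,
$$
\gamma_{t+2}\ge(H+1)s_{t+2}-\gamma_t-37\ge2000\gamma_t .
$$
This proves the claim at $t+2$.

For odd $t$, the total length of the first $t+3$ steps other than $s_{t+2}$ is thus at most
$$
4+\gamma_t/3000+(t+3)/800\le\gamma_t/400\le s_{t+2}/100 .
$$
So the directions of $\beta^{t+2}$ and $\beta^{t+3}$ are within $1/50$ of $e_{j_{t+2}}$. The last odd step up to time $3r$ updates coordinate $3$ if $r$ is odd, and coordinate $2$ if $r$ is even. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BP}
Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization, {\it Math. Program.} {\bf 195}, 553--603.

\bibitem{vdD}
van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures}, Cambridge University Press.

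\bibitem{GH}
Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation, {\it Games Econom. Behav.} {\bf 11}, 279--303.

\bibitem{GLSS}
Gunasekar, S., Lee, J., Soudry, D. and Srebro, N. (2018). Characterizing implicit bias in terms of optimization geometry, arXiv:1802.08246.

\bibitem{JDST}
Ji, Z., Dud\'{\i}k, M., Schapire, R.E. and Telgarsky, M. (2020). Gradient descent follows the regularization path for general losses, In {\it Proceedings of the 33rd Conference on Learning Theory}.

\bibitem{KR}
Khare, K. and Rajaratnam, B. (2014). Convergence of cyclic coordinatewise $\ell_1$ minimization, arXiv:1404.5100.

\bibitem{LT}
Luo, Z.-Q. and Tseng, P. (1992). On the convergence of the coordinate descent method for convex differentiable minimization, {\it J. Optim. Theory Appl.} {\bf 72}, 7--35.

\bibitem{ML}
May, R.M. and Leonard, W.J. (1975). Nonlinear aspects of competition between three species, {\it SIAM J. Appl. Math.} {\bf 29}, 243--253.

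\bibitem{RT}
Richt\'arik, P. and Tak\'a\v{c}, M. (2014). Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function, {\it Math. Program.} {\bf 144}, 1--38.

\bibitem{RZH}
Rosset, S., Zhu, J. and Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier, {\it J. Mach. Learn. Res.} {\bf 5}, 941--973.

\bibitem{RDS}
Rudin, C., Daubechies, I. and Schapire, R.E. (2004). The dynamics of AdaBoost: cyclic behavior and convergence of margins, {\it J. Mach. Learn. Res.} {\bf 5}, 1557--1595.

\bibitem{Shapley}
Shapley, L.S. (1964). Some topics in two-person games, In {\it Advances in Game Theory}, Princeton University Press, 1--28.

\bibitem{Soudry}
Soudry, D., Hoffer, E., Nacson, M.S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data, {\it J. Mach. Learn. Res.} {\bf 19}, 1--57.

\bibitem{Tel}
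Telgarsky, M. (2013). Margins, shrinkage, and boosting, In {\it Proceedings of the 30th International Conference on Machine Learning}.

\bibitem{Wang}
Wang, E.Y. (2026). Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample, arXiv:2604.07055.

\bibitem{Wilkie}
Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, {\it J. Amer. Math. Soc.} {\bf 9}, 1051--1094.

\bibitem{WBL}
Wu, J., Braverman, V. and Lee, J.D. (2023). Implicit bias of gradient descent for logistic regression at the edge of stability, arXiv:2305.11788.

\end{thebibliography}
\end{document}
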